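# LEARNING WITH A SPARE VERIFICATION: AN ASYMPTOTICALLY SHARP LABEL THRESHOLD FOR FAST RATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In bounded exact-verification retrieval, a scorer shortlists $B$ candidates and the best verified one is returned. The existing guarantee for a finite scorer class uses $N$ fully labelled pools and has statistical error of order $N^{-1/2}$. We ask how far this can be improved when the learner may deploy any list of $B+r$ candidates, competes with the best budget-$B$ scorer, and verifies only $k$ candidates in each training pool. For i.i.d. pools, bounded utilities, $r\ge1$, and sufficiently large fixed pool and class sizes, we identify three regimes of minimax excess regret. It stays bounded away from zero when $k<B$. It has order $N^{-1/2}$ from $k=B$ until $k-B$ reaches order $\sqrt{B\log(2+B/r)}$. Beyond that order it is $\Theta(1/N)$. As $B/r\to\infty$, our bounds match in the leading constant and place the transition at
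$$k=B+(1+o(1))\sqrt{2B\log(B/r)}.$$
The lower bounds cover all losses and all adaptive labelling strategies. The upper bound uses uniformly random labels, with a prefactor exponential in $B$.

## 1 INTRODUCTION

Exact evaluation is expensive both when a scorer is deployed and when its training data are produced. *Learning What to Verify* (Anonymous, 2027) studies the first cost. Its scorer selects $B$ candidates for verification, and every candidate in every training pool is labelled. For a class of $M$ scorers, its Theorem 15 bounds excess verification regret by a surrogate gap plus a term proportional to $\sqrt{\log M/N}$.

At equal budgets, the square root cannot be removed. One spare verification changes this. Let $G(S)$ be the expected best utility in a list $S$, and define
$$D(S,T)=\mathbb E\Big(\max_{i\in T}a_i-\max_{i\in S}a_i\Big)_+ .$$
Then
$$G(T)-G(S)=D(S,T)-D(T,S),\qquad G(S\cup T)-G(S)=D(S,T).\tag{1}$$
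If $T$ has $B$ entries, adding the best one to $S$ gains at least $D(S,T)/B$. This pays for a wrong choice between $S$ and $T$, provided both values of $D$ are known to *relative* accuracy about $1/B$. Such accuracy is attainable up to an additive error of order $1/N$.

Measuring $D(S,T)$ directly takes $2B$ labels from one pool. Measuring $G(S)$ alone takes $B$. The question is where between these two counts the fast rate becomes possible. For one spare verification, the answer is $B+(1+o(1))\sqrt{2B\log B}$.

This paper makes three contributions, all for finite classes and i.i.d. pools with bounded utilities.

- **A label threshold for fast rates.** For large enough pools and classes, the $1/N$ rate requires, and is attained with, $B+\Theta(\sqrt{B\log(2+B/r)})$ labels per pool. The constant tends to $\sqrt2$ as $B/r\to\infty$.
- **Lower bounds in an identifiable regime.** Between $B$ labels and the threshold, every scorer's value can be estimated consistently, yet no learner beats $N^{-1/2}$. Two scorers suffice for the sharp constant. When $k-B<\sqrt{B/54}$, the obstruction persists for every fixed $r$, using $O(1+r/B)$ scorers.
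- **The value of spare budget under full labels.** For large enough pools and classes, we determine the joint dependence on $B,r,M,N$ up to absolute constants.

Section 3 fixes the model, Section 4 states the results, and Section 5 gives the learner. All proofs are in the appendix.

## 2 RELATED WORK

**Fast rates from additional choices.** Bhaskara et al. (2023) obtain horizon-independent regret when an online learner may probe two choices and keep the better one. Falck & Orton (2022) also trade extra arms for smaller regret. A fast rate with full labels and a doubled budget is therefore known. Proposition 2 gives the optimal dependence on the budget ratio, including ratios near one, using exponential weights (Vovk, 1990).

The closest earlier result is by Saad & Blanchard (2021). For strongly convex losses, they show that fast aggregation needs two experts per training example and two at prediction time. The literal analogue here would be $2B$ verifications in both phases. Our threshold shows how much of the second list is needed in each phase. The two stages of our learner follow the pattern of Audibert's (2007) star algorithm.

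**Approximate inclusion–exclusion.** Linial & Nisan (1990) approximate a union from low-order intersections. The degree $\Theta(\sqrt{B\log(1/\varepsilon)})$ needed for error $\varepsilon$ comes from Kahn et al. (1996) and Buhrman et al. (1999). Our approximant is a classical Hahn polynomial. Our two-list construction modifies the dual polynomial of Bogdanov et al. (2019): we replace their halfspace indicator by a ramp, which limits the value of each spare verification. Interpolation at square nodes, used in our second construction, appears in Špalek (2008).

**Selection from limited evaluations.** Balkanski et al. (2017) hide a valuable block among decoys with equal coverage on small sets, and we borrow that layout. Downie et al. (2022) study submodular maximization from small-set values. Singh & Singh (2026) study what a fixed number of rollouts identifies about pass@$k$. In these works, the observations fail to determine the objective. In our middle regime they determine every comparator's value, and the obstruction concerns the rate.

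## 3 BUDGETED TRAINING AND DEPLOYMENT

A pool is a pair $(x,a)\sim P$, where $x$ contains the cheap features and $a\in[0,1]^n$ contains the utilities. A *list* $S$ maps $x$ to a subset of $[n]$ and has value
$$G(S)=\mathbb E\max_{i\in S(x)}a_i .$$
Each scorer $f$ in a known class $\mathcal F$ defines its top-$B$ list $S_f$. Put $G^\star=\max_{f\in\mathcal F}G(S_f)$.

**Training access.** A learner sees the features of $N$ independent pools and queries at most $k$ utilities in each. It may randomize, adapt to earlier answers, and return to earlier pools. It outputs any list $\widehat S$ of at most $B+r$ candidates, which need not come from $\mathcal F$.

**Excess regret.** We study
$$\mathcal E_N=\sup_{|\mathcal F|\le M}\ \inf_{\text{learners}}\ \sup_P\ \big[G^\star-\mathbb E\,G(\widehat S)\big],$$
where the first supremum also ranges over feature spaces. The bracket is the learner's verification regret minus the smallest budget-$B$ verification regret in the class. The learner receives credit whenever it exceeds $G^\star$.

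The quantity $\mathcal E_N$ is nonincreasing in $k$ and nondecreasing in $M$. Padding with zero-utility candidates shows that it is also nondecreasing in $n$. Logarithms are natural, and $K=1+r/B$.

## 4 FROM SPARE VERIFICATIONS TO FAST RATES

### 4.1 The label threshold

**Theorem 1 (Three regimes).** *There are absolute constants $c,C>0$ with the following property. Fix $B,r\ge1$, $M\ge5K$ and $n\ge5(B+r)$, and put $\theta=\sqrt{B\log(2+B/r)}$. As $N\to\infty$,*
$$\mathcal E_N=\begin{cases}\Theta(1),&k<B\ \text{ and }\ M\ge\binom{B+r+1}{B},\\[2pt] \Theta(N^{-1/2}),&B\le k\le B+c\theta,\\[2pt] \Theta(N^{-1}),&k\ge B+C\theta.\end{cases}$$
*The constants implicit in $\Theta$ may depend on $B,r,n,M$. For every $\xi\in(0,1)$, one may take $c=\sqrt2-\xi$ and $C=\sqrt2+\xi$ once $B/r$ exceeds a constant depending only on $\xi$.*

The theorem follows from four finite-sample statements.

### 4.2 What spare budget achieves

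**Proposition 2 (Full labels).** *Let $r\ge0$, $M\ge3K$, $n\ge3(B+r)$ and $k=n$. Up to absolute constant factors,*
$$\mathcal E_N\asymp\min\Big\{1,\ \sqrt{\frac{\log M}{N}},\ \frac{\log M}{N\log(1+r/B)}\Big\},$$
*where the last entry is infinite when $r=0$.*

The rate in $N$ survives with far fewer labels.

**Theorem 3 (Sufficient labels).** *Let $r\ge1$, $L=\lceil B/r\rceil$, and*
$$d_+=\min\Big\{B,\ \Big\lfloor\sqrt{(B+\tfrac12)\log(1+256L^2)}\Big\rfloor\Big\},\qquad \Gamma=2\cdot3^Bn^{B+d_+}.$$
*The learner of Section 5 uses at most $B+d_+$ labels per pool. For every $P$, every class of at most $M$ scorers, and every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$G^\star-G(\widehat S)\le\frac{192\,L\,\Gamma^2\log(4LM^2/\delta)}{N}.$$

### 4.3 What no learner achieves

Let $Y$ be a sum of $B$ independent uniform signs.

**Theorem 4 (Necessary labels).** *Let $r\ge1$ and $k=B+d$ with $0\le d<B$. The following hold for all $N\ge1$.*

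*(a) If*
$$4r\Pr(Y>d)\le\big(\mathbb E(Y-d)_+\big)^2,\tag{2}$$
*then $\mathcal E_N\ge1/(1100B^7\sqrt N)$ whenever $M\ge2$ and $n\ge2B$.*

*(b) If $54d^2<B$ and $m=\lceil4K\rceil$, then $\mathcal E_N\ge1/(768B\sqrt{mN})$ whenever $M\ge m$ and $n\ge mB$.*

Both constructions use binary utilities and constant features. On most pools, all lists in the class succeed together or fail together. Their values differ only on a fraction of pools of order $N^{-1/2}$. An observation stands out from the common background only if it shows one entire list failing while some other candidate succeeds. Confirming the failure consumes $B$ labels. We arrange that the remaining $d$ labels then reveal nothing about which list is best.

### 4.4 Consistency and the size of the prefactor

**Proposition 5 (Hidden parity).** *If $B\le n_0\le n$ and $M\ge\binom{n_0}{B}$, then*
$$\mathcal E_N\ge2^{-(B+r)}\left(1-\frac{N\binom kB+\binom{B+r}{B}}{\binom{n_0}{B}}\right).$$

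For $k<B$, this gives a floor independent of $N$. It also shows that Theorem 3 needs a large prefactor. Fix $B,r$ and $k\ge B$, and take $n_0=n$ large, $M=\binom nB$, and $N=\lfloor\binom nB/(4\binom kB)\rfloor$. Then $\mathcal E_N\ge2^{-B-r-1}$. Any bound $\kappa\log M/N$ valid for all $N$ must therefore have $\kappa=\Omega(n^B/\log n)$.

## 5 TRAINING PROCEDURE

Set $d=d_+$, $\varepsilon=1/(16L)$ and $\rho=2\varepsilon$. Lemma 6 below supplies a polynomial
$$\phi(z)=\sum_{j=1}^dc_j\binom zj,\qquad |\phi(z)-1|\le\varepsilon\quad(z=1,\dots,B).\tag{3}$$
Let $\mathcal S=\{S_f:f\in\mathcal F\}$. Split the first $B$ ranks of each scorer into $L$ blocks of size at most $r$. Let $\mathcal R$ be the resulting collection of at most $LM$ short lists.

**Labels and estimates.** In each pool, verify a uniformly random set $I$ of $\min\{n,B+d\}$ candidates. For $S\in\mathcal S$ and $T\in\mathcal S\cup\mathcal R$, let $\widehat D(S,T)$ be the average over pools of
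$$W=\sum_{\substack{J\subseteq T(x)\\1\le|J|\le d}}c_{|J|}\Big(\min_{i\in J}a_i-\max_{i\in S(x)}a_i\Big)_+\frac{\mathbf 1\{S(x)\cup J\subseteq I\}}{\Pr_I(S(x)\cup J\subseteq I)}.\tag{4}$$
Every nonzero term uses only verified utilities.

**Base list.** Choose $S_0\in\mathcal S$ to minimize
$$V(S)=\max_{T\in\mathcal S}\big[(1-\rho)\widehat D(S,T)-(1+\rho)\widehat D(T,S)\big].$$

**Spare verifications.** Choose $R_0\in\mathcal R$ to maximize $\widehat D(S_0,R)$, and deploy $\widehat S=S_0\cup R_0$.

## 6 LIMITATIONS

We locate the threshold asymptotically and do not determine the rate inside the remaining window of label counts. When $B/r$ is bounded, the bounds on $k-B$ match only up to a constant factor. They say little about the transition at budgets as small as 4 or 8.

The partial-label prefactors are not optimized, and the learner enumerates pairs of scorers. The label limit applies to every pool. A limit on the average number of labels would allow some pools to be labelled completely.

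## 7 CONCLUSION

For finite scorer classes, one spare verification improves worst-case excess regret from order $N^{-1/2}$ to order $1/N$. The improvement depends on how deeply each training pool is labelled. Consistency needs $B$ labels. The fast rate needs about $\sqrt{2B\log B}$ more when $B$ is large.

## AI USE STATEMENT

The text and proofs were produced by a language model. No step relies on experiments or computer calculation.

## A PROOFS

### A.1 Proofs for the fast rate

**Lemma 6 (Union polynomial).** *Let $1\le d<B$ and $\Lambda=\binom{B+d+1}{d+1}/\binom B{d+1}$. There is a polynomial $q$ of degree at most $d$ with $q(0)=1$ and*
$$\sum_{z=1}^Bq(z)^2=\frac1{\Lambda-1}\le\frac1{\exp\big((d+1)^2/(B+\frac12)\big)-1}.$$

**Proof overview.** A discrete Rodrigues formula gives orthogonality, which reduces the squared norm to two binomial sums.

*Proof.* The polynomial $g(z)=\binom z{d+1}\binom{B+d-z}{d}$ has degree $2d+1$ and vanishes at $0,\dots,d$ and at $B+1,\dots,B+d$. Its $d$th difference
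$$v(z)=\sum_{i=0}^d(-1)^{d-i}\binom di g(z+i)$$
has degree $d+1$ and satisfies $v(0)=0$. For any function $p$ on $[B]$,
$$\sum_{z=1}^Bv(z)p(z)=\sum_{y=d+1}^Bg(y)\sum_{i=0}^d(-1)^{d-i}\binom di p(y-i).\tag{5}$$
This vanishes when $p$ is a polynomial of degree below $d$. For $p(z)=1/z$, the inner sum equals $d!/[y(y-1)\cdots(y-d)]$. Hence
$$\sum_{z=1}^B\frac{v(z)}z=\frac1{d+1}\sum_{y=d+1}^B\binom{B+d-y}{d}=\frac1{d+1}\binom B{d+1}.$$

For $0\le i\le d$, we have $g'(i)=(-1)^{d-i}\frac{i!(d-i)!}{(d+1)!}\binom{B+d-i}d$. Therefore
$$v'(0)=\frac1{d+1}\sum_{i=0}^d\binom{B+d-i}d=\frac1{d+1}\left[\binom{B+d+1}{d+1}-\binom B{d+1}\right].$$
Put $q(z)=v(z)/(zv'(0))$. Then $q(0)=1$ and $\sum_{z=1}^Bq(z)=1/(\Lambda-1)$. Applying (5) to $p=(q-1)/z$ gives $\sum q^2=\sum q$.

Finally, $\log\frac{1+y}{1-y}\ge2y$ on $[0,1)$, so
$$\log\Lambda=\sum_{i=0}^d\log\frac{B+i+1}{B-i}\ge\sum_{i=0}^d\frac{2(2i+1)}{2B+1}=\frac{(d+1)^2}{B+\frac12}.\qquad\square$$

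If $d_+<B$, then $(d_++1)^2\ge(B+\frac12)\log(1+\varepsilon^{-2})$, so $\phi=1-q$ satisfies (3). If $d_+=B$, take $\phi(z)=1-\prod_{j=1}^B(1-z/j)$. In either case, $c_j$ is the $j$th difference of $\phi$ at zero, so $|c_j|\le2^{j+1}$.

**Proof overview.** Both the bias and the variance of (4) are bounded by multiples of $D(S,T)$. The resulting relative error is paid for by the spare block.

*Proof of Theorem 3.* Fix $S,T$ and write $D=D(S,T)$. On a given pool, let $H_t=\{i:a_i\ge t\}$ and $X=(\max_Ta-\max_Sa)_+$. Expanding the binomial coefficients in (3) as sums over subsets gives
$$\mathbb E_IW=\int_{\max_Sa}^1\phi(|T\cap H_t|)\,dt.$$
Thus $|\mathbb E_IW-X|\le\varepsilon X$.

Each positive part in (4) is at most $X$. Each inclusion probability is at least $n^{-(B+d)}$, and $\sum_J|c_{|J|}|\le2\cdot3^B$. Consequently $|W|\le\Gamma X\le\Gamma$ and $\mathbb EW^2\le\Gamma^2D$.

There are at most $2LM^2$ pairs $(S,T)$. Put $\iota=\log(4LM^2/\delta)$ and $\tau=2\Gamma^2\iota/(\varepsilon N)$. Bernstein's inequality and a union bound show that, with probability at least $1-\delta$, every pair satisfies
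$$|\widehat D-D|\le\varepsilon D+\sqrt{\frac{2\Gamma^2D\iota}N}+\frac{4\Gamma\iota}{3N}\le\rho D+\tau.\tag{6}$$
Assume this event.

Let $S^\star\in\mathcal S$ attain $G^\star$. By (1), $D(S^\star,T)\le D(T,S^\star)$ for all $T\in\mathcal S$. Hence (6) gives $V(S_0)\le V(S^\star)\le2\tau$.

Write $D_+=D(S_0,S^\star)$ and $D_-=D(S^\star,S_0)$. Taking $T=S^\star$ in $V(S_0)$ yields
$$(1-\rho)^2D_+-(1+\rho)^2D_-\le4\tau.$$
Since $(1-\rho)^2=(1+\rho)^2-4\rho$,
$$G^\star-G(S_0)=D_+-D_-\le4\rho D_++4\tau=\frac{D_+}{2L}+4\tau.$$

The map $T\mapsto D(S_0,T)$ is subadditive, so some block $R$ of $S^\star$ has $D(S_0,R)\ge D_+/L$. By (6) and the choice of $R_0$,
$$G(\widehat S)-G(S_0)=D(S_0,R_0)\ge\frac{1-\rho}{1+\rho}\cdot\frac{D_+}L-2\tau\ge\frac{D_+}{2L}-2\tau.$$
Subtracting gives $G^\star-G(\widehat S)\le6\tau$, which is the stated bound. □

### A.2 Proofs for the slow rate

Divide the pool into groups $C_1,\dots,C_m$ of size $B$. Features are constant, and the class contains one scorer selecting each group. Identify a binary utility vector with its set $H$ of ones. For a measure $\nu$ on such sets, write $G_\nu(S)=\nu\{H:H\cap S\ne\varnothing\}$.

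A *cylinder* is an event fixing at most $k$ utilities. Call it *revealing* if it fixes one whole group to zero and at least one other utility to one. Within a group, $U_s$ denotes the uniform law on subsets of size $s$.

**Lemma 7 (Masking).** *Let $k<2B$ and $0<\gamma\le1$. Suppose probability laws $\nu_1,\dots,\nu_m$ agree on every revealing cylinder, and*
$$\frac1m\sum_{u=1}^m\big[G_{\nu_u}(C_u)-G_{\nu_u}(S)\big]\ge\gamma\qquad\text{whenever }|S|\le B+r.\tag{7}$$
*Then $\mathcal E_N\ge\gamma^2/(12B\sqrt{mN})$ for $M\ge m$ and $n\ge mB$.*

**Proof overview.** We add a background on which every group is optimal. It hides all nonrevealing observations, so a perturbation of mass $\alpha$ supplies only $O(\alpha^2)$ information per pool.

*Proof.* Let $\bar\nu=m^{-1}\sum_u\nu_u$. Define a law $Q$ as follows. With probability $1/2$, output the empty set. Otherwise draw $H\sim\bar\nu$ and add an independent uniform element to each group that $H$ misses.

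We claim that every nonrevealing cylinder $Z$ satisfies
$$Q(Z)\ge\bar\nu(Z)/(2B^2).\tag{8}$$
If $Z$ fixes no utility to one, then $Q(Z)\ge1/2$. Otherwise it fixes $z_v\le B-1$ zeros in group $v$, with $\sum_vz_v\le2B-2$. A set $H\in Z$ remains in $Z$ after the additions with probability at least $\prod_v(1-z_v/B)$. For $B=1$ this product is one. For $B>1$, concavity gives $\log(1-z/B)\ge-z\log B/(B-1)$ on $[0,B-1]$, so the product is at least $B^{-2}$. This proves (8).

Set
$$\alpha=\frac{\gamma}{6B\sqrt{mN}},\qquad P_u=(1-\alpha)Q+\alpha\nu_u,\qquad \bar P=(1-\alpha)Q+\alpha\bar\nu.$$
The leaves of a decision tree of depth at most $k$ partition the outcomes into cylinders. Revealing leaves, and leaves with $\bar\nu(Z)=0$, have equal probability under $P_u$ and $\bar P$. By (8), $\alpha\le1/2$, and $\nu_u\le m\bar\nu$, the two leaf distributions satisfy
$$\mathrm{KL}\le\chi^2\le4B^2\alpha^2\sum_{Z:\bar\nu(Z)>0}\frac{(\nu_u(Z)-\bar\nu(Z))^2}{\bar\nu(Z)}\le4mB^2\alpha^2.\tag{9}$$

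Now fix the learner's random seed. The data producing a given transcript form a product of cylinders $Z_1\times\dots\times Z_N$. The log likelihood ratio of the transcript is therefore $\sum_j\log[P_u(Z_j)/\bar P(Z_j)]$. Conditional on all pools except the $j$th, $Z_j$ is the leaf of a decision tree of depth at most $k$. This remains true when queries to different pools are interleaved.

Thus (9) bounds the expectation of each summand under $P_u$. By Pinsker's inequality, the laws of the output under $P_u$ and $\bar P$ are within total variation $B\alpha\sqrt{2mN}\le\gamma/4$.

Under $Q$, every group meets $H$ whenever $H\ne\varnothing$. The excess regret of $S$ under $P_u$ is therefore at least $\alpha\ell_u(S)$, where
$$\ell_u(S)=G_{\nu_u}(C_u)-G_{\nu_u}(S)\in[-1,1].$$
Replacing the training law $P_u$ by $\bar P$ changes $\mathbb E\ell_u(\widehat S)$ by at most $\gamma/2$. Averaging over $u$ and using (7) gives excess regret at least $\alpha\gamma/2$. □

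#### A.2.1 Two lists

**Proof overview.** We construct two measures that agree on every nonzero pattern of $d$ coordinates but whose total masses differ by one. Any $r$ candidates recover at most half of that difference.

*Proof of Theorem 4(a).* For uniform $y\in\{-1,1\}^B$, let $h(y)=(\sum_iy_i-d)_+$ and $\widehat h(H)=\mathbb E[h(y)\prod_{i\in H}y_i]$. Since $d<B$, we have $\widehat h(\varnothing)=\mathbb Eh>0$. Define
$$\psi(H)=(-1)^{|H|+1}\,\widehat h(H)^2/(\mathbb Eh)^2\qquad(\varnothing\ne H\subseteq[B]).$$

For $|J|\le d$, obtain $y'$ from $y$ by flipping all signs outside $J$. Then $\sum_iy_i+\sum_iy_i'\le2d$, so $h(y)h(y')=0$. Parseval's identity gives
$$\sum_{H\subseteq[B]}(-1)^{|H|}(-1)^{|H\cap J|}\,\widehat h(H)^2=0.$$
These characters span all functions of at most $d$ coordinates. Every such function $F$ therefore satisfies
$$\sum_{H\ne\varnothing}\psi(H)F(H)=F(\varnothing).\tag{10}$$

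The derivative $\partial_ih=\frac12(h|_{y_i=1}-h|_{y_i=-1})$ lies in $[0,1]$. It vanishes unless the sum with $y_i=1$ exceeds $d$. Parseval's identity and (2) now give
$$\sum_{H\ni i}|\psi(H)|=\frac{\mathbb E(\partial_ih)^2}{(\mathbb Eh)^2}\le\frac{2\Pr(Y>d)}{(\mathbb Eh)^2}\le\frac1{2r}.\tag{11}$$
In particular, $\|\psi\|_1\le B/2$.

Let $\psi_+,\psi_-$ be the positive and negative parts of $\psi$. By (10), the mass of $\psi_+$ exceeds that of $\psi_-$ by one. On two groups, define
$$\tilde\nu_1=\psi_+\otimes U_0+U_0\otimes\psi_-+B^3\,U_1\otimes U_1,$$
and obtain $\tilde\nu_2$ by exchanging the groups. Their common total mass is at most $2B^3$.

A revealing cylinder fixes one group to zero and a nonzero pattern on at most $d$ coordinates of the other. By (10), $\psi_+$ and $\psi_-$ give that pattern equal mass. Hence $\tilde\nu_1$ and $\tilde\nu_2$ agree on the cylinder.

For $|S|\le B+r$, consider $\sum_{u=1}^2[G_{\tilde\nu_u}(C_u)-G_{\tilde\nu_u}(S)]$.

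- Suppose $S$ contains a group, and let $R$ be its part in the other group. Then $|R|\le r$, and the sum equals $1-\sum_{H\cap R\ne\varnothing}|\psi(H)|$. By (11), this is at least $1/2$.
- Suppose $S$ contains neither group. It misses mass at least $B$ of the term $B^3U_1\otimes U_1$. Each summand is then at least $B-\|\psi\|_1\ge1/2$.

After normalization, (7) holds with $m=2$ and $\gamma=1/(8B^3)$. Lemma 7 gives the claim, since $768\sqrt2<1100$. □

#### A.2.2 Arbitrary spare budget

**Proof overview.** One group receives successes that no other group shares. Interpolation cancels their contribution to every revealing cylinder, using additional events of small total mass.

*Proof of Theorem 4(b).* For $j=1,\dots,d$, put $s_j=27j^2$, so $2s_j+1\le B$. Lagrange interpolation gives $p(0)=\sum_j\lambda_jp(s_j)$ for every polynomial of degree below $d$, where
$$\lambda_j=\prod_{i\ne j}\frac{i^2}{i^2-j^2}=(-1)^{j-1}\frac{2(d!)^2}{(d-j)!(d+j)!},\qquad|\lambda_j|\le2.$$
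Set $w_j=8|\lambda_j|/s_j$. Then $w:=\sum_jw_j\le8\pi^2/81<1$. When $d=0$, these sums are empty and there are no revealing cylinders.

For $s\in\{s_1,\dots,s_d\}$, define probability laws on one group by
$$\mu_s^-=\tfrac12U_0+\tfrac12U_s,\qquad \mu_s^+=\tfrac12U_0+\frac{U_s+sU_{2s+1}}{2(s+1)},\qquad \mu_s=\tfrac12(\mu_s^++\mu_s^-).$$
Each gives the empty set probability $1/2$. With $\Delta_s=(U_{2s+1}-U_s)/(s+1)$, we have
$$\mu_s=\tfrac12U_0+\tfrac12U_s+\tfrac s4\Delta_s,\qquad\mu_s^\pm=\mu_s\pm\tfrac s4\Delta_s.$$

Suppose a pattern $Z$ fixes $j$ coordinates of a group, $i$ of them to one. In falling factorials,
$$U_s(Z)=(s)_i(B-s)_{j-i}/(B)_j,$$
a polynomial in $s$ of degree at most $j$. It follows that:

- The divided difference $\Delta_s(Z)$ is a polynomial of degree at most $j-1$, and is zero if $j=0$. Its value at $s=0$ is $U_1(Z)-U_0(Z)$.
- The probability $\mu_s(Z)$ is a polynomial of degree at most $j$. Its value at $s=0$ is $U_0(Z)$.

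Let $\sigma_j$ be the sign opposite to that of $\lambda_j$. Writing the factor for group $u$ first, define
$$\tilde\nu_u=U_1\otimes U_0^{\otimes(m-1)}+\sum_jw_j\,\mu_{s_j}^{\sigma_j}\otimes\mu_{s_j}^{\otimes(m-1)}.$$
Each measure has mass $1+w$. Subtracting the measure $\sum_jw_j\mu_{s_j}^{\otimes m}$, which does not depend on $u$, leaves
$$U_1\otimes U_0^{\otimes(m-1)}-2\sum_j\lambda_j\,\Delta_{s_j}\otimes\mu_{s_j}^{\otimes(m-1)}.\tag{12}$$

Let $Z=\prod_iZ_i$ be a revealing cylinder that fixes group $v$ to zero. We show that (12) vanishes on $Z$. If $v=u$, this holds because $U_1$ and every $\Delta_{s_j}$ give the empty set mass zero.

If $v\ne u$, at most $d$ coordinates are fixed outside group $v$. Hence
$$p(s)=\Delta_s(Z_u)\prod_{i\ne u,v}\mu_s(Z_i)$$
has degree below $d$. Since $Z$ fixes some utility to one, $\prod_{i\ne v}U_0(Z_i)=0$. Thus $p(0)=U_1(Z_u)\prod_{i\ne u,v}U_0(Z_i)$, which is the value of the first term of (12). Group $v$ contributes a factor $1/2$ to each remaining term. The value of (12) is therefore $p(0)-\sum_j\lambda_jp(s_j)=0$.

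Finally,
$$G_{\tilde\nu_u}(C_u)=1+w/2,\qquad G_{\tilde\nu_u}(S)\le|S\cap C_u|/B+w.$$
After normalization, the left side of (7) is at least
$$\frac{1-w/2-K/m}{1+w}\ge\frac18.$$
Apply Lemma 7 with $\gamma=1/8$. □

### A.3 Proofs for full labels and hidden parity

**Proof overview.** The upper bound compares the best of several sampled lists with the exponential-weights potential, one utility threshold at a time. The lower bound places independent selection problems on separate feature values.

*Proof of Proposition 2.* **Upper bound.** Excess regret is at most one. Maximizing empirical value over the class gives $\sqrt{2\log(2M)/N}$ by Hoeffding's maximal inequality.

For $r>0$, put $\eta=\log K$ and write $K=j+\beta$ with $j=\lfloor K\rfloor$. Given a distribution $\pi$ on scorers, draw $j+1$ scorers independently. Take the full lists of the first $j$, and a uniformly random set of $\beta B$ of the first $B$ ranks of the last. This uses at most $B+r$ candidates.

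Fix a pool, and let $X_f=\max_{S_f}a$ and $p_t=\pi\{f:X_f\ge t\}$. The sampled list reaches utility $t$ with probability at least
$$1-(1-p_t)^j(1-\beta p_t)\ \ge\ \frac{Kp_t}{1+(K-1)p_t}\ \ge\ \frac1\eta\log\big(1+(e^\eta-1)p_t\big).$$
The first inequality uses $(1-p)^{j-1}(1-\beta p)\le e^{-(K-1)p}\le1/(1+(K-1)p)$. The second holds because $s\mapsto\log(1+(e^s-1)p)$ is convex, vanishes at zero, and has the middle expression as its derivative at $\eta$.

Now $X_f=\int_0^1\mathbf 1\{X_f\ge t\}\,dt$, and $X\mapsto\log\mathbb E_\pi e^{\eta X}$ is convex. Integrating over $t$ shows that the expected best utility is at least $\eta^{-1}\log\mathbb E_\pi e^{\eta X_f}$.

Apply this to $N+1$ independent pools, with $\pi_i(f)\propto\exp(\eta\sum_{l<i}X_{f,l})$ on pool $i$. The bounds telescope to at least $\max_f\sum_iX_{f,i}-\eta^{-1}\log M$. Output the sampled list for a uniformly random $i\in[N+1]$. This requires only the first $N$ pools and has expected excess regret at most $\log M/((N+1)\log K)$.

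**Lower bound.** Use $m$ groups of size $B$ and $b=\lfloor\log M/\log m\rfloor$ feature values, each of probability $\alpha/b$. One further feature value carries the remaining probability and has all utilities zero. The class contains all $m^b$ assignments of a group to each of the $b$ values. Choose a target assignment uniformly at random.

Suppose first that $r/B>1/8$. Take $m=\lceil2K\rceil\le3K$ and $\alpha=\min\{1,b/(2N)\}$. At each of the $b$ values, a single uniform member of the target group has utility one. A given value is absent from training with probability at least $1/2$. In that event, the learner succeeds there with probability at most $K/m\le1/2$. The target always succeeds, so
$$\mathcal E_N\ge\alpha/4=\Omega\big(\min\{1,\log M/(N\log K)\}\big).$$

Suppose next that $r/B\le1/8$. Take $m=2$, $\omega=b/(6N)$, and
$$\epsilon=\max\{4r/B,\min\{1/2,\sqrt\omega\}\},\qquad\alpha=\min\{1,\omega/\epsilon^2\}.$$
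The single good candidate lies in the target group with probability $(1+\epsilon)/2$, and is uniform within its group. At a given feature value, encode the target by $\sigma\in\{\pm1\}$ and put $z=(|\widehat S\cap C_+|-|\widehat S\cap C_-|)/B\in[-1,1]$. The excess regret there is at least
$$\frac\epsilon2(1-\sigma z)-\frac r{2B}.$$
Flipping $\sigma$ changes the training law by KL divergence at most $3N\alpha\epsilon^2/b\le1/2$. Pinsker's inequality gives $\mathbb E\sigma z\le1/2$. Hence
$$\mathcal E_N\ge\frac{\alpha\epsilon}8\ge\frac18\min\Big\{\frac12,\sqrt\omega,\frac{\omega B}{4r}\Big\}.$$
Since $r/B\le2\log K$ in this range, the claim follows. □

**Proof overview.** A parity constraint guarantees a success in one hidden list, but is invisible until that whole list is queried in one pool.

*Proof of Proposition 5.* Use $n_0$ candidates and the class of all constant $B$-element lists. For each such set $T$, let $P_T$ be uniform on binary vectors with odd parity on $T$. Then $G^\star=1$.

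Any pattern that leaves a coordinate of $T$ unfixed has the same probability under $P_T$ as under independent fair bits. An output not containing $T$ therefore has excess regret at least $2^{-(B+r)}$. Likewise, a transcript that never queries all of $T$ in one pool has the same probability under both laws.

Run the learner on fair bits. In any run, at most $N\binom kB$ sets $T$ are completely queried in some pool, and at most $\binom{B+r}B$ lie in the output. Averaging over $T$ proves the bound. □

### A.4 Proof of the threshold

**Proof overview.** It remains to evaluate condition (2) and combine the preceding bounds.

*Proof of Theorem 1.* For $k<B$, apply Proposition 5 with $n_0=B+r+1$. The upper bound of one is immediate.

For $k\ge B$, label a uniform $B$-set $I$ in each pool. The variable $\binom nB\mathbf 1\{I=S_f(x)\}\max_Ia$ is bounded and unbiased for $G(S_f)$. Maximizing its empirical mean gives $\mathcal E_N=O(N^{-1/2})$.

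Proposition 2 gives $\mathcal E_N=\Omega(1/N)$ for every $k$. The learner in Theorem 3 does not depend on $\delta$, so integrating its tail bound gives $\mathcal E_N=O(1/N)$ for $k\ge B+d_+$. We have $d_+\le C\theta$ for an absolute constant $C$, and $d_+/\theta\to\sqrt2$ as $B/r\to\infty$. This proves the assertions about the fast regime.

For the slow regime, we use the binomial tail theorem (Feller, 1968, §VII.6). If $t\to\infty$ and $t^3/\sqrt B\to0$, then $\Pr(Y>t\sqrt B)$ is asymptotic to the standard normal tail at $t$. In particular, it equals $\exp(-(1+o(1))t^2/2)$.

Take any sequence with $B/r\to\infty$, and set
$$t=(\sqrt2-\xi)\sqrt{\log(2+B/r)},\qquad d=\lfloor t\sqrt B\rfloor.$$
Since $r\ge1$, we have $t=O(\sqrt{\log B})$. The tail theorem applies at both $t$ and $t+1$, and eventually $d<B$. Also,
$$\Pr(Y>d)=\Pr(Y>t\sqrt B),\qquad \mathbb E(Y-d)_+\ge\sqrt B\,\Pr\big(Y>(t+1)\sqrt B\big).$$
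It follows that
$$\frac{(\mathbb E(Y-d)_+)^2}{4r\Pr(Y>d)}\ge\frac B{4r}\,e^{-(1+o(1))t^2/2}\longrightarrow\infty.$$
Thus (2) holds once $B/r$ exceeds a constant depending only on $\xi$. Theorem 4(a) and monotonicity in $k$ give $\mathcal E_N=\Omega(N^{-1/2})$ for all $k\le B+(\sqrt2-\xi)\theta$.

Finally, let $K_0$ be that constant for $\xi=\sqrt2-1$. Choose $c\in(0,1]$ with $54c^2\log(2+K_0)<1$. If $B/r>K_0$, the preceding argument covers $k\le B+c\theta$. Otherwise every integer $0\le d\le c\theta$ satisfies $54d^2<B$, and Theorem 4(b) applies because $\lceil4K\rceil\le5K$. □
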